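# SENSITIVITY OF SIMPLE RECOURSE PROGRAMS TO CONTAMINATION. LIMITS OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

For the simple recourse problem with random right-hand sides and nonnegative variables, Dupačová expressed the gross-error sensitivity of the optimal solution as a zero-one quadratic program, assuming strict complementarity. We determine how far this approach extends when $d$ constraints violate strict complementarity. The marginal densities are assumed continuous and positive at the optimum, the strong second order sufficient condition is assumed to hold, and the norm is Euclidean. For $d\le1$, the gross-error sensitivity is within a factor 2 of the sensitivity to general contaminating distributions. It can then be approximated in randomized polynomial time within any factor above $\sqrt{\pi/2}$, and smaller factors are NP-hard. For $d=2$, it can understate the general sensitivity by an arbitrary factor, and for binary coded data of length $N$ it is NP-hard to approximate within $2^{N^{1-\varepsilon}}$. The general sensitivity, in contrast, has the approximation threshold $\sqrt{\pi/2}$ for every fixed $d$.

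*Key words:* Stochastic Programming, Simple Recourse, Contamination, Influence Curve, Strict Complementarity, Hardness of Approximation.

We deal with the simple recourse problem

$$\text{maximize}\quad f(x;F)=E_F\Big\{c^Tx-\sum_{i=1}^m q_i(a_i^Tx-b_i)^+\Big\}\quad\text{on }\mathbb R^n_+, \tag{1}$$

where $a_i^T$ are the rows of a matrix $A$ and $F$ is the distribution of the random vector $b$. The following assumptions are made throughout.

(i) All $q_i$ are positive, $E_Fb$ exists, and the marginal distribution functions $F_i$ have continuous densities $f_i$.

(ii) An optimal solution $x(F)$ exists, and $f_i(X_i)>0$ at the points $X_i=a_i^Tx(F)$.

(iii) The columns of $A$ with indices outside $I^+=\{j:\partial f(x(F);F)/\partial x_j<0\}$ are linearly independent.

Given (i) and (ii), assumption (iii) is the strong second order sufficient condition. Put

$$I^0=\{j\notin I^+:x_j(F)=0\},\qquad d=\operatorname{card}I^0 .$$

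Strict complementarity means that $d=0$.

Let $\mathcal G$ consist of the distributions $G$ with finite mean whose marginal distribution functions $G_i$ are continuously differentiable near $X_i$. A point mass $\delta_u$ belongs to $\mathcal G$ if $u_i\ne X_i$ for all $i$. By Dupačová [8, Theorem 4], the Gâteaux differential

$$\mathrm dx(F;G-F)=\lim_{t\to0^+}t^{-1}\big[x((1-t)F+tG)-x(F)\big]$$

exists for $G\in\mathcal G$, and its components in $I^+$ vanish. We delete these components and the corresponding columns of $A$. The same theorem then gives

$$\mathrm dx(F;G-F)=S(\sigma):=T_H(g(\sigma)), \tag{2}$$

where $\sigma_i=1-2G_i(X_i)$, $\sigma^0_i=1-2F_i(X_i)$ and

$$H=\sum_i q_if_i(X_i)a_ia_i^T,\qquad g(\sigma)=\tfrac12\sum_iq_i(\sigma_i-\sigma_i^0)a_i,$$

$$T_H(g)=\arg\max\{g^Tx-\tfrac12x^THx:\ x_j\ge0,\ j\in I^0\}.$$

As $G$ runs through $\mathcal G$, the vector $\sigma$ runs through the cube $[-1,1]^m$, and the point masses give its vertices. With $\|\cdot\|$ the Euclidean norm, define

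$$\gamma^*=\max_{\sigma\in\{-1,1\}^m}\|S(\sigma)\|,\qquad \bar\gamma=\max_{\sigma\in[-1,1]^m}\|S(\sigma)\|. \tag{3}$$

The number $\gamma^*$ is Hampel's gross-error sensitivity [11], the largest norm of the influence curve. For $d=0$, its square is the value of the zero-one program (19) of [8]. The number $\bar\gamma$ is the largest first order effect of any $G\in\mathcal G$, a directional counterpart of the contamination sensitivity of He and Simpson [12].

Formula (2) holds for every $d$. We ask whether $\gamma^*$ remains a reliable measure of robustness for $d>0$, and how accurately the two sensitivities can be computed.

An *instance* consists of $I^0$ and of rational data $A$, $q$, $f_i(X_i)$, $F_i(X_i)$ of total binary length $N$. Thus (1) is regarded as already solved. Let $\gamma$ be one of the maxima (3). We call $\gamma$ *approximable within* $\rho$ if a randomized polynomial algorithm finds, with probability at least $2/3$, a feasible $\sigma$ with $\|S(\sigma)\|\ge\gamma/\rho$. We call it *NP-hard within* $\rho$ if it is NP-hard to compute a number in $[\gamma/\rho,\gamma]$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, Theorems 2 and 3 below give the following thresholds for $\rho$, where $\varepsilon>0$ is arbitrary.

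| | $\gamma^*$ | $\bar\gamma$ |
|---|---|---|
| $d\le1$ | $\sqrt{\pi/2}$ | $\sqrt{\pi/2}$ |
| $d\ge2$ fixed | above $2^{N^{1-\varepsilon}}$ | $\sqrt{\pi/2}$ |
| $d$ unrestricted | above $2^{N^{1-\varepsilon}}$ | above $2^{N^{1-\varepsilon}}$ |

The case $d=1$, singled out in [8, Theorem 5], is therefore the last one in which $\gamma^*$ can be approximated. By Theorem 1, it is also the last one in which $\gamma^*$ controls $\bar\gamma$.

Later work on differential stability, such as [6, 17], widened the conditions under which directional derivatives exist. Cheng et al. [4] note that constraints can make the influence functional nonadditive, and they find the worst perturbation in an $L^2$ ball when it is linear. The closest complexity result known to us for parametric quadratic programs is due to Li, Liu and You [14]. They show that the Lipschitz constant of the solution map is APX-hard to compute, but polynomially computable when the number of constraints or variables is fixed. Our lower bound for $\gamma^*$ already holds with three variables.

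For $d=0$, the threshold follows readily from two known results, which we shall use. For a matrix $L$, let

$$M_0=\min\Big\{\sum_iy_i:\ L^TL\preceq\operatorname{diag}y\Big\}. \tag{4}$$

Nesterov [15] showed that randomized rounding of the dual semidefinite program gives a vertex $\sigma$ with $E\|L\sigma\|^2\ge(2/\pi)M_0$. Briët, Regev and Saket [3, Theorem 1.3] showed that $\max\{\|L\sigma\|:\sigma\in\{-1,1\}^m\}$, which is the $\ell_2\to\ell_1$ norm of $L^T$, is NP-hard within any constant below $\sqrt{\pi/2}$. For $d>0$, however, $S$ is not affine and $\|S\|$ need not be convex, so Nesterov's theorem no longer suffices.

We begin with two lemmas for constructing examples. The first shows that $H$ and $g$ can be prescribed almost independently.

**Lemma 1.** *Let $B$ be an $n\times r$ matrix, $C$ a nonsingular $n\times n$ matrix, $\sigma^0\in(-1,1)^r$ and $\delta>0$, all rational, and let $D\subset\{1,\dots,n\}$. Then one can construct in polynomial time an instance of (1) with $m=r+n$, independent $b_i$, $I^+=\emptyset$ and $I^0=D$, such that (i)–(iii) hold and*

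$$\|S(\sigma,\sigma')-T_{C^TC}(B(\sigma-\sigma^0))\|\le\delta\quad\text{for }\sigma\in[-1,1]^r,\ \sigma'\in[-1,1]^n.$$

*If $\sigma^0=0$, then $F_i(X_i)=\frac12$ for all $i$.*

**Proof.** The rows of $A$ are the columns of $B$ followed by the rows of $C$. For $\eta>0$ prescribe

$$\big(q_i,\ f_i(X_i),\ F_i(X_i)\big)=\begin{cases}(2,\ \eta/2,\ (1-\sigma_i^0)/2),& i\le r,\\ (2\eta,\ 1/(2\eta),\ 1/2),& i>r.\end{cases}$$

Put $\hat x_j=0$ for $j\in D$, $\hat x_j=1$ otherwise, and $X=A\hat x$. Independent logistic distributions with suitable locations and scales have the prescribed values. For $c=\sum_iq_iF_i(X_i)a_i$, the gradient of $f(\cdot;F)$ vanishes at $\hat x$. Hence $x(F)=\hat x$, $I^+=\emptyset$, $I^0=D$, and (i)–(iii) hold.

With $g_0=B(\sigma-\sigma^0)$ we have $H=C^TC+\eta BB^T$ and $g=g_0+\eta C^T\sigma'$. Let $x=T_{C^TC}(g_0)$ and $x'=T_H(g)$. Adding the variational inequalities for these two maximizers gives

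$$(x'-x)^TH(x'-x)\le\eta\,(C^T\sigma'-BB^Tx)^T(x'-x).$$

Since $\|x\|\le\|C^{-1}\|^2\|g_0\|$, it follows that

$$\|x'-x\|\le\eta\big(\sqrt n\,\|C\|\,\|C^{-1}\|^2+2\sqrt r\,\|B\|^3\|C^{-1}\|^4\big). \tag{5}$$

Take for $\eta$ a power of 2 which makes the right-hand side at most $\delta$. ∎

**Remark 1.** The number $d$ can be increased by adding variables to $D$, with a unit diagonal block in $C$ and zero rows in $B$. The new components of $T_{C^TC}$ are zero.

That quadratic programs can represent positive parts is a familiar idea, see e.g. [1]. We need the following version.

**Lemma 2.** *Let $x=(x_0,z)\in\mathbb R\times\mathbb R^k$, $v\in\mathbb R^k$, $R>0$ and $Cx=(x_0/R-v^Tz,\ z)$. For $h\in\mathbb R^k$, put $\hat h_j=h_j^+$ if $j\in I^0$ and $\hat h_j=h_j$ otherwise. Then $(x_0,z)=T_{C^TC}(0,h)$ satisfies $\|z\|\le\|h\|$ and*

$$x_0=R\,v^T\hat h\quad\text{if }0\notin I^0,\qquad x_0=R\,(v^T\hat h)^+\quad\text{if }0\in I^0 .$$

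**Proof.** Optimality along the ray through $x$ gives $\|z\|^2\le\|Cx\|^2=h^Tz$, which proves the first assertion. The objective function is

$$h^Tz-\tfrac12\|z\|^2-\tfrac12(x_0/R-v^Tz)^2.$$

With $x_0$ free, its unique maximizer is $(Rv^T\hat h,\hat h)$. If this point violates an imposed constraint $x_0\ge0$, that constraint is active at the constrained maximizer. ∎

**Example.** Apply both lemmas with $\delta=1$, $k=r=2$, $v=(1,-2)$, $\sigma^0=(-s,0)$ and

$$h=(\sigma_1+s+\sigma_2,\ \sigma_2).$$

The resulting program has three variables and five random right-hand sides.

For $I^0=\{2\}$ and $\frac12<s<1$ we get $x_0=R(\sigma_1+s-|\sigma_2|)$. The maximum of $|x_0|$ is $R(2-s)$ on the vertices and $R(1+s)$ on the square. Hence $\bar\gamma/\gamma^*\to(1+s)/(2-s)$ as $R\to\infty$, and this limit tends to 2 as $s\to1$.

For $I^0=\{0,2\}$ and $s=0$ we get $x_0=R(\sigma_1-|\sigma_2|)^+$. This vanishes at every vertex, so that $\gamma^*\le\sqrt5+1$. An equal mixture of two point masses gives $\sigma=(1,0)$ and a differential of norm at least $R-1$.

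For the positive results we use the Kuhn–Tucker conditions for (2):

$$S=H^{-1}g+H^{-1}\lambda;\qquad \lambda_j=0\ \ (j\notin I^0);\qquad \lambda_j\ge0,\ S_j\ge0,\ \lambda_jS_j=0\ \ (j\in I^0). \tag{6}$$

They form a linear complementarity problem for $(\lambda_j)_{j\in I^0}$ with a positive definite matrix. Hence $\lambda$ is determined by the $d$ numbers $(H^{-1}g)_j$, $j\in I^0$. If $I^0=\{j\}$, then

$$\lambda_j=\big(-(H^{-1}g)_j\big)^+/(H^{-1})_{jj}. \tag{7}$$

**Theorem 1.** *Assume (i)–(iii). Then:*

(a) *For $d=0$, $\bar\gamma=\gamma^*$.*

(b) *For $d=1$, $\bar\gamma\le2\gamma^*$, and the constant 2 cannot be reduced.*

(c) *For each $d\ge2$, the ratio $\bar\gamma/\gamma^*$ is unbounded over the instances.*

**Proof.** In (a), $\|S\|$ is convex. Part (c) and the sharpness in (b) follow from the Example and Remark 1.

Let $d=1$, and choose a unit vector $e$ such that $\psi=e^TS$ has maximum $\bar\gamma$ on the cube. By (6) and (7), $\psi$ is the maximum or the minimum of two affine functions $\alpha,\alpha'$ vanishing at $\sigma^0$. If $\psi$ attains $\bar\gamma$ at a vertex, there is nothing to prove.

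Otherwise $\psi=\min(\alpha,\alpha')$. Its maximum is attained at a vertex of one of the two polytopes into which $\{\alpha=\alpha'\}$ cuts the cube. This point lies inside an edge, say in the direction of $\sigma_i$, and $\alpha=\alpha'$ there. The slopes of $\alpha$ and $\alpha'$ along the edge have strictly opposite signs, since otherwise an endpoint would also be a maximizer.

Choose $\theta\in(0,1)$ so that $\tau=\theta\alpha+(1-\theta)\alpha'$ does not depend on $\sigma_i$. With $w=\alpha-\alpha'$,

$$\psi=\tau-\nu(w),\qquad \nu(w)=\max\{\theta w,\,-(1-\theta)w\}.$$

On our edge, $\tau=\bar\gamma$ and $w$ runs through an interval $[w_-,w_+]$ containing 0. The endpoints of the edge are vertices, so $\nu(w_\pm)\ge\bar\gamma-\gamma^*$.

Since $\tau(\sigma^0)=0$, there is a parallel edge on which $\tau\le0$. On it, $w$ runs through a translate of $[w_-,w_+]$, so at one of its endpoints $w\ge w_+$ or $w\le w_-$. At that vertex, $-\gamma^*\le\psi\le-(\bar\gamma-\gamma^*)$. ∎

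We turn to the lower bounds. The reductions for (b) and (c) below adapt arguments used for networks of positive parts, from Partition in [5] and from a cut problem in [9]. Lemmas 1 and 2 carry them over to (1).

**Theorem 2.** *Fix $\varepsilon\in(0,\frac14]$. Consider instances satisfying (i)–(iii), with independent $b_i$ and $F_i(X_i)=\frac12$ for all $i$. Then:*

(a) *For each fixed $d\ge0$, both $\gamma^*$ and $\bar\gamma$ are NP-hard within $\sqrt{\pi/2}-\varepsilon$.*

(b) *For each fixed $d\ge2$, $\gamma^*$ is NP-hard within $2^{N^{1-\varepsilon}}$, even if $n=d+1$.*

(c) *For unrestricted $d$, $\bar\gamma$ is NP-hard within $2^{N^{1-\varepsilon}}$.*

**Proof.** We use Lemma 1 with $\sigma^0=0$. By Remark 1, it suffices to treat $d=0$ in (a) and $d=2$ in (b).

(a) Take $C=I$, $D=\emptyset$ and $B\neq0$ arbitrary, and let $\delta$ be a small constant multiple of $\max|B_{ij}|$. Both sensitivities then equal $\max_\sigma\|B\sigma\|$ up to an arbitrarily small relative error, and [3, Theorem 1.3] applies.

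(b) Given positive integers $w_1,\dots,w_r$, it is NP-complete to decide whether $w^T\sigma=0$ for some $\sigma\in\{-1,1\}^r$ [10]. Add a coordinate $\sigma_0$ and use Lemmas 1 and 2 with $\delta=1$, $I^0=\{0,2\}$, $v=(1,-2)$ and $h=(\sigma_0+w^T\sigma,\ w^T\sigma)$. Then

$$x_0=R\,(\sigma_0-|w^T\sigma|)^+ .$$

At a vertex, this equals $R$ if $\sigma_0=1$ and $w^T\sigma=0$, and it vanishes otherwise. Let $\beta$ be the maximum of $\|h\|$ on the cube. Then $\gamma^*\ge R-1$ if the answer is positive, and $\gamma^*\le\beta+1$ if it is negative.

Let $s$ be the length of the given input, and take $R=2^{s^k}$ for a constant $k\ge2$. We have $\beta\le2^{O(s)}$ and $\|C^{-1}\|\le1+R(1+\|v\|)$. By (5), we can choose $\eta$ with $\log(1/\eta)=O(s^k)$. Hence $N\le s^{k+k_0}$ for large $s$, with $k_0$ independent of $k$. Choose $k$ so that $(k+k_0)(1-\varepsilon)<k$. Then $(R-1)/(\beta+1)>2^{N^{1-\varepsilon}}$ for large $s$.

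(c) Given a graph on $\{1,\dots,r\}$ with edge set $\mathcal E$ and an integer $t\ge1$, it is NP-complete to decide whether some cut has more than $t$ edges [10]. Put

$$\Psi=\sum_{ij\in\mathcal E}|\sigma_i-\sigma_j|-2t\Big(\sigma_0+\sum_{i=1}^r\big[(\sigma_i-\sigma_0)^++(-\sigma_i-\sigma_0)^+\big]\Big).$$

This has the form $v^T\hat h$ with $h$ linear in $(\sigma_0,\sigma)$, so Lemma 2 gives $x_0=R\Psi^+$.

If some cut has more than $t$ edges, its sign vector and $\sigma_0=1$ give $\Psi\ge2$. Otherwise the first sum is at most $2t\max_{i\ge1}|\sigma_i|$ by convexity. The expression in the large parentheses is at least $\max_{i\ge1}|\sigma_i|$, so $\Psi\le0$ everywhere. Thus $\bar\gamma\ge2R-1$ in the first case and $\bar\gamma\le\beta+1$ in the second. Choose $R$ as in (b). ∎

The matching algorithms rest on splitting $S$ into an affine part and an orthogonal part which depends on $2d$ linear forms only. The second part can be extremely sensitive to these forms. We shall show that the forms can be preserved *exactly*, at an additive loss of about $(1-2/\pi)M_0$ in the squared norm of the affine part. When this loss is large, Nesterov's rounding of the affine part alone is good enough.

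As usual, semidefinite programs, square roots and normal variables are handled with finite precision, and the resulting errors are absorbed in $\varepsilon$. In the next three lemmas,

$$L^TL\preceq\operatorname{diag}y,\qquad y>0,\qquad M=\sum_iy_i. \tag{8}$$

The rounding in Lemma 3 is that of Raghavendra and Tan [16]. Our addition is the estimate (9), which holds for arbitrary means.

**Lemma 3.** *Let $\mu\in[-1,1]^m$, and let $\Gamma\succeq0$ satisfy $\Gamma_{ii}=1-\mu_i^2$. Then one can sample $\sigma\in\{-1,1\}^m$ so that $E\sigma=\mu$, $|\operatorname{cov}(\sigma_i,\sigma_j)|\le|\Gamma_{ij}|$ and*

$$E\|L(\sigma-\mu)\|^2\ge\operatorname{tr}(L\Gamma L^T)-(1-2/\pi)M. \tag{9}$$

**Proof.** Coordinates with $|\mu_i|=1$ are set to $\mu_i$ and can be ignored. Let $\zeta\sim N(0,\Gamma)$, $\xi_i=\zeta_i/\sqrt{\Gamma_{ii}}$ and $\kappa=\sqrt{2/\pi}$. Write $\mu(\tau)=2\Phi(\tau)-1$, where $\Phi$ is the standard normal distribution function. Define $\tau_i$ by $\mu(\tau_i)=\mu_i$, and put $\sigma_i=\operatorname{sign}(\xi_i+\tau_i)$. Then $E\sigma=\mu$.

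Let $c_{ik}$ be the coefficients of $\sigma_i$ in the orthonormal Hermite polynomials of $\xi_i$, and let $\rho_{ij}=E\xi_i\xi_j$. Since $\sum_{k\ge1}c_{ik}^2=\Gamma_{ii}$,

$$|\operatorname{cov}(\sigma_i,\sigma_j)|=\Big|\sum_{k\ge1}c_{ik}c_{jk}\rho_{ij}^k\Big|\le|\rho_{ij}|\sqrt{\Gamma_{ii}\Gamma_{jj}}=|\Gamma_{ij}|.$$

The linear term of $\sigma_i$ is $\chi_i=\kappa e^{-\tau_i^2/2}\xi_i$. Each $\sigma_i-\mu_i-\chi_i$ is uncorrelated with every $\xi_j$, so $E\|L(\sigma-\mu)\|^2\ge E\|L\chi\|^2$. Moreover,

$$\zeta_i-\kappa\chi_i=r(\tau_i)\xi_i,\qquad r(\tau)=\sqrt{1-\mu(\tau)^2}-\kappa^2e^{-\tau^2/2}.$$

We claim that $0\le r\le1-\kappa^2$. For $\tau\ge0$, consider

$$\Delta(\tau)=\mu(\tau)-\kappa\tau(1+\kappa^2\tau^2)^{-1/2}.$$

Its derivative has the sign of $3\ln(1+\kappa^2\tau^2)-\tau^2$. As a function of $\tau^2$, this expression is concave, vanishes at 0, and has positive slope there. So $\Delta$ first increases and then decreases, and $\Delta(0)=\Delta(\infty)=0$ gives $\Delta\ge0$. Equivalently, $\mu/\sqrt{1-\mu^2}\ge\kappa\tau$. Therefore

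$$r'(\tau)=\kappa e^{-\tau^2/2}\big(\kappa\tau-\mu/\sqrt{1-\mu^2}\big)\le0\qquad(\tau\ge0).$$

The claim follows, because $r$ is even, $r(0)=1-\kappa^2$ and $r(\infty)=0$.

By (8), $E\|L(\zeta-\kappa\chi)\|^2\le(1-\kappa^2)^2M$. The triangle and Cauchy–Schwarz inequalities now give

$$\operatorname{tr}(L\Gamma L^T)=E\|L\zeta\|^2\le\Big(\kappa\sqrt{E\|L\chi\|^2}+(1-\kappa^2)\sqrt M\Big)^2\le E\|L\chi\|^2+(1-\kappa^2)M.\qquad∎$$

We combine this with Lasserre's relaxations [13] and the conditioning technique of [2, 16].

**Lemma 4.** *Fix $r$, $K$ and $\varepsilon\in(0,\frac14]$. Assume that $M\le2$, that $U(\sigma)=L\sigma+l$ satisfies $\|U\|\le1$ on the cube, and that $\omega_1,\dots,\omega_r\in\mathbb R^m$ satisfy $\sum_j\|\omega_j\|_1\le K$. Let $\mathcal Q$ be $\{-1,1\}^m$ or $[-1,1]^m$. Then a randomized polynomial algorithm produces a list of points of $\mathcal Q$ such that, for each $\sigma^*\in\mathcal Q$, with probability at least $0.9$ some listed $\sigma$ satisfies*

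$$\|U(\sigma)\|^2\ge\|U(\sigma^*)\|^2-(1-2/\pi)M-\varepsilon,\qquad |\omega_j^T(\sigma-\sigma^*)|\le\varepsilon\quad(1\le j\le r). \tag{10}$$

**Proof.** Let first $\mathcal Q=\{-1,1\}^m$. Put $\Lambda=8/\varepsilon^2$, and for $t\in[-K,K]^r$ let

$$P(\sigma)=\Lambda\sum_j(\omega_j^T\sigma-t_j)^2,\qquad Z=\|U\|^2-P.$$

We run the procedure below for all $t$ in a grid of constant size, fine enough that $P(\sigma^*)\le\varepsilon/4$ for one of them. For this $t$, it suffices to find $\sigma$ with

$$Z(\sigma)\ge Z(\sigma^*)-(1-2/\pi)M-3\varepsilon/4. \tag{11}$$

Indeed, (11) implies the first part of (10). It also implies $P(\sigma)\le2$, so that both $\omega_j^T\sigma$ and $\omega_j^T\sigma^*$ are within $\varepsilon/2$ of $t_j$.

A *pseudo-expectation* of degree $2h$ is a linear functional $\tilde E$ on polynomials of degree at most $2h$, taken modulo $\sigma_i^2=1$, such that $\tilde E1=1$ and $\tilde E\phi^2\ge0$ for $\deg\phi\le h$. Its mean $\mu=\tilde E\sigma$ and covariance matrix $\Gamma$ satisfy the assumptions of Lemma 3. Let $k$ be a constant with $\Lambda K^2/\sqrt k\le\varepsilon/4$. By semidefinite programming, find $\tilde E$ of degree $2k+2$ which maximizes $\tilde EZ$ up to $\varepsilon/4$. Then $\tilde EZ\ge Z(\sigma^*)-\varepsilon/4$.

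Choose a probability vector $p$ with $\sum_j|\omega_{ji}|\le Kp_i$ for all $i$. A *conditioning step* draws $i$ from $p$, draws $s=\pm1$ with probability $(1+s\mu_i)/2$, and replaces $\tilde E$ by

$$\phi\mapsto\tilde E[(1+s\sigma_i)\phi]/(1+s\mu_i).$$

Since $1+s\sigma_i=\frac12(1+s\sigma_i)^2$, the result is a pseudo-expectation of degree smaller by 2. Its average over $s$ is the former functional. (If $1+s\mu_i=0$, the numerator vanishes on each monomial by the Cauchy–Schwarz inequality.)

The step changes $\mu_j$ by $s\Gamma_{ij}/(1+s\mu_i)$. Given $i$, this change has mean zero and mean square at least $\Gamma_{ij}^2$. Thus $\sum_jp_j\mu_j^2$, which lies in $[0,1]$, increases in expectation by at least $\sum_{i,j}p_ip_j\Gamma_{ij}^2$. Perform a number of steps drawn uniformly from $\{0,\dots,k-1\}$. The final covariance matrix satisfies

$$E\sum_{i,j}p_ip_j\Gamma_{ij}^2\le1/k,\qquad\text{hence}\qquad E\sum_{i,j}p_ip_j|\Gamma_{ij}|\le1/\sqrt k.$$

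Now sample $\sigma$ by Lemma 3. Given the final $\tilde E$,

$$E\|U(\sigma)\|^2\ge\tilde E\|U\|^2-(1-2/\pi)M,\qquad EP(\sigma)\le\tilde EP+\Lambda K^2\sum_{i,j}p_ip_j|\Gamma_{ij}|.$$

Averaging over the conditioning, we obtain

$$EZ(\sigma)\ge Z(\sigma^*)-(1-2/\pi)M-\varepsilon/2\ge-1.$$

As $Z\le1$, inequality (11) holds with probability at least $\varepsilon/12$, and $O(1/\varepsilon)$ repetitions suffice.

For $\mathcal Q=[-1,1]^m$, replace each $\sigma_i$ by the average of $\nu$ new sign variables, each with weight $y_i/\nu$. This preserves (8), $M$ and the norms $\|\omega_j\|_1$. Every $\sigma^*$ is within $1/\nu$ of such an average in each coordinate. Apply the first case with $\varepsilon/2$ and $\nu\ge6/\varepsilon$. ∎

The next lemma turns approximate agreement in boundedly many forms into exact agreement in the given ones. No bound on the entries of $W$ is required.

**Lemma 5.** *Fix positive integers $h$ and $1/\varepsilon$. Let $M\le2$, and let $W$ be a rational $h\times m$ matrix. Then one can compute in polynomial time vectors $\omega_1,\dots,\omega_r$, with $\|\omega_j\|_1\le2$ and with $r$ bounded in terms of $h$ and $\varepsilon$, which have the following property. If $\sigma,\sigma^*\in[-1,1]^m$ and $|\omega_j^T(\sigma-\sigma^*)|\le\varepsilon$ for all $j$, then some $\sigma'\in[-1,1]^m$ satisfies*

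$$W\sigma'=W\sigma^*,\qquad\|L(\sigma'-\sigma)\|^2\le26\varepsilon .$$

**Proof.** Let $\Delta$ be the minimum of $\sum_iy_i|\sigma_i'-\sigma_i|$ over the points $\sigma'$ of the cube with $W\sigma'=W\sigma^*$. By (8), it suffices to ensure $\Delta\le13\varepsilon$. Linear programming duality gives a vector $u=W^T\lambda$ such that

$$\Delta=\min_{\sigma'\in[-1,1]^m}\sum_i\big[y_i|\sigma_i'-\sigma_i|+u_i(\sigma_i^*-\sigma_i')\big].$$

Let $\bar u_i$ be the point of $[-y_i,y_i]$ nearest to $u_i$. Substitute $\sigma_i'=\sigma_i$ if $|u_i|\le y_i$, and $\sigma_i'=\operatorname{sign}u_i$ otherwise. Each term is then at most $\bar u_i(\sigma^*_i-\sigma_i)$, so

$$\Delta\le\bar u^T(\sigma^*-\sigma). \tag{12}$$

Round each $\bar u_i$ down to a multiple $\hat u_i$ of $\varepsilon y_i$. Then $|\hat u_i|\le y_i$ and $\|\hat u-\bar u\|_1\le2\varepsilon$. Any $k$ coordinates of $\hat u$ are determined by the position of $\lambda$ in an arrangement of $k(2/\varepsilon+1)$ hyperplanes in $\mathbb R^h$. As $\lambda$ varies, they therefore take at most $c_0k^h$ joint values, where $c_0=c_0(h,\varepsilon)$. Enumerating the arrangement for $k=m$ lists all possible vectors $\hat u$ in polynomial time.

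Select from this list a maximal family $\omega_1,\dots,\omega_r$ with pairwise $\ell_1$ distances greater than $4\varepsilon$. Every $\bar u$ is within $6\varepsilon$ of some $\omega_j$, so (12) gives $\Delta\le\varepsilon+12\varepsilon$.

To bound $r\ge2$, we use Dudley's sampling argument [7]. Draw an index $i$ with probability $y_i/M$. Two members of the family differ at this index with probability greater than $\varepsilon$. Hence $k=\lceil(2/\varepsilon)\ln r\rceil$ independent indices separate all pairs with positive probability. It follows that $r\le c_0\lceil(2/\varepsilon)\ln r\rceil^h$, which bounds $r$. ∎

**Theorem 3.** *Assume (i)–(iii), and fix $\rho>\sqrt{\pi/2}$. Then:*

(a) *For each fixed $d$, $\bar\gamma$ is approximable within $\rho$.*

(b) *For $d\le1$, $\gamma^*$ is approximable within $\rho$.*

**Proof.** Let $V$ be the span of the columns of $H^{-1}$ with indices in $I^0$. Denote by $U(\sigma)$ and $Y(\sigma)$ the orthogonal projections of $S(\sigma)$ on $V^\perp$ and $V$. Conditions (6) have three consequences.

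- The map $U(\sigma)=L\sigma+l$ is affine.
- The map $Y$ is determined by $(H^{-1}g)_j$ and $(H^{-2}g)_j$, $j\in I^0$. So it depends only on $W\sigma$, for a matrix $W$ with $2d$ rows (one zero row if $d=0$).
- Any function $z^TS(\sigma)$ can be maximized on the cube by $2^d$ linear programs, one for each choice between $\lambda_j=0$ and $S_j=0$, $j\in I^0$.

Let $v_1,\dots,v_d$ be an orthonormal basis of $V$, and put

$$\Theta=\|l\|+\sqrt{M_0}+\sum_{k=1}^d\max_{\sigma\in[-1,1]^m}|v_k^TS(\sigma)|,$$

with $M_0$ from (4). One of $\|U(\sigma)\|$ and $\|U(-\sigma)\|$ is at least $\|L\sigma\|$, so Nesterov's theorem gives $M_0\le(\pi/2)\bar\gamma^2$. Consequently

$$\bar\gamma\le\Theta\le(d+1+\sqrt{\pi/2})\,\bar\gamma. \tag{13}$$

The case $\Theta=0$ is trivial. Otherwise we compute $\Theta$ approximately and rescale $S$ so that $1/(d+3)\le\bar\gamma\le1$. Let $1/\varepsilon$ be a large integer, and compute $y$ satisfying (8) with $M\le M_0+\varepsilon\le2$.

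Let $\gamma$ be the sensitivity to be approximated, and let $\sigma^*$ attain it. By Theorem 1, $\gamma\ge1/(2d+6)$ in both (a) and (b). Repeating Nesterov's rounding and trying both signs, we find with probability at least $0.9$ a vertex $\sigma^{(1)}$ with

$$\|S(\sigma^{(1)})\|^2\ge(2/\pi)M-O(\varepsilon). \tag{14}$$

We shall also generate, with probability at least $0.9$, a feasible point $\sigma^{(2)}$ with

$$\|S(\sigma^{(2)})\|^2\ge\gamma^2-(1-2/\pi)M-O(\sqrt\varepsilon). \tag{15}$$

The implied constants are absolute. When (14) and (15) are averaged with weights $1-2/\pi$ and $2/\pi$, the terms in $M$ cancel. The best generated point therefore has $\|S\|^2\ge(2/\pi)\gamma^2-O(\sqrt\varepsilon)$, which proves the theorem for $\varepsilon$ small enough. It remains to obtain (15).

(a) Apply Lemma 4 on the full cube to the vectors given by Lemma 5 for $W$. For each listed $\sigma$, and each $v$ in an $\varepsilon$-net of the unit ball of $V$, put $z=U(\sigma)+v$ and maximize $z^TS$ on the cube.

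Consider a pair for which (10) holds and $\|v-Y(\sigma^*)\|\le\varepsilon$. Then

$$\|z\|^2=\|U(\sigma)\|^2+\|v\|^2\ge\gamma^2-(1-2/\pi)M-O(\varepsilon).$$

The point $\sigma'$ of Lemma 5 has $Y(\sigma')=Y(\sigma^*)$, so $\|S(\sigma')-z\|=O(\sqrt\varepsilon)$. For $z\ne0$, the maximizer $\sigma^{(2)}$ thus satisfies

$$\|S(\sigma^{(2)})\|\ge z^TS(\sigma')/\|z\|\ge\|z\|-O(\sqrt\varepsilon).$$

As $\|z\|\le2$, this gives (15). For $z=0$, inequality (15) is trivial.

(b) For $d=0$, the function $z^TS$ is affine, so the maximizer in (a) can be chosen at a vertex.

Let $I^0=\{j\}$, and let $e$ be the normalized $j$th column of $H^{-1}$. By (6) and (7), $Y=\psi e$, where $\psi=\max(\alpha,\alpha')$ with $\alpha,\alpha'$ affine and $|\psi|\le1$ on the cube. The algorithm runs the procedures for both of the following cases.

Suppose that $\psi(\sigma^*)\ge0$. The argument in (a) applies to this $\sigma^*$ with a net of the segment $\{se:0\le s\le1\}$. For such $v$, the function $z^TS$ is the maximum of two affine functions. A maximizing vertex is found directly, and it satisfies (15).

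Suppose that $\psi(\sigma^*)<0$. Since $\psi(0)\ge-1$, we may assume $\alpha'(0)\ge-1$. As $\alpha'\le1$ on the cube, its coefficient vector $\omega'$ has $\|\omega'\|_1\le2$. After reflecting coordinates, we can write $\alpha$ on the vertices as

$$\alpha(\sigma)=\alpha_{\max}-\sum_{i:\,\sigma_i=-1}w_i,\qquad w_i\ge0,\quad\alpha_{\max}\le1.$$

Replace each $w_i$ by $\min(w_i,2)$. This changes $\alpha$ only at vertices where its old and new values are at most $-1$. Since $\psi\ge-1$, the values of $\psi$ at the vertices are unchanged.

If $\sum_iw_i\le4/\varepsilon$, apply Lemma 4 on the vertices to $w$ and $\omega'$. A point satisfying (10) has $|\psi(\sigma)-\psi(\sigma^*)|\le\varepsilon$, and (15) follows.

If $\sum_iw_i>4/\varepsilon$, form greedily $1/\varepsilon$ disjoint sets of indices, each of $w$-weight between 2 and 4. One of them, $J$, has $\sum_{i\in J}(y_i+|\omega'_i|)\le4\varepsilon$. Apply Lemma 4 on the vertices to $\omega'$ alone, and then set $\sigma_i=-1$ for $i\in J$ in every listed point. This moves $U$ by at most $4\sqrt\varepsilon$ and $\alpha'$ by at most $8\varepsilon$, and it makes $\alpha\le-1$. A point satisfying (10) thus becomes a vertex $\sigma^{(2)}$ with $\psi(\sigma^{(2)})\le\psi(\sigma^*)+9\varepsilon$. Since $-1\le\psi(\sigma^*)<0$, we get $\psi(\sigma^{(2)})^2\ge\psi(\sigma^*)^2-18\varepsilon$, and (15) follows again. ∎

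**Remark 2.** The degree of the polynomial in Theorem 3 depends on $d$ and $\rho$, and the theorem serves mainly to locate the threshold. The cruder estimate (13) needs only one semidefinite program and $2d\cdot2^d$ linear programs.

**Remark 3.** Theorem 2(b) uses large numbers, and we do not claim strong NP-hardness. Some ill-conditioning is unavoidable there. The function

$$(S^THS)^{1/2}=\max\{g(\sigma)^Tx:\ x^THx\le1,\ x_j\ge0,\ j\in I^0\}$$

is convex in $\sigma$, so it is maximal at a vertex. Hence $\gamma^*\le\bar\gamma\le(\operatorname{cond}H)^{1/2}\gamma^*$ for every $d$, where $\operatorname{cond}H$ is the spectral condition number.

Finally, [8] also considers contamination by distributions with prescribed means and a box support, or with prescribed means and variances. Such conditions restrict each marginal separately to a convex set, so the closure of the attainable vectors $\sigma$ is a box. The proof of Theorem 3(a) uses only that $g$ is affine on a box. It therefore applies to the members of $\mathcal G$ in these classes as well, provided that the endpoints of the box are given as rational data.
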